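# How Many Points Must Be Discarded for Dimension Reduction in $\ell_1$?

Claude

*Autonomous unpublished manuscript*

**Abstract**— Andoni, Charikar, Neiman and Nguyen showed that some $n$-point subsets of $\ell_1$ need near linear dimension to embed into $\ell_1$ with distortion $1+\epsilon$. Does this remain true if the embedding may discard most of the points? For fixed small $\epsilon$ and large $n$, we construct a set in which every subset of density $\delta\ge80\epsilon$ needs dimension $n^{1-O((\epsilon/\delta)\log(\delta/\epsilon))}$. The power of $\epsilon$ in this threshold is optimal: for any fixed $r\ge1$, every set has a subset of density $(\epsilon/65)^r$ that embeds in $O(n^{1/r}\epsilon^{-2}\log n)$ dimensions.

We also determine the tradeoff in lower dimensions. Suppose $k$ is superpolylogarithmic and subpolynomial in $n$. Then the number of points that can always be embedded into $\ell_1^k$ with distortion $1+\epsilon$ is $n^{1-\theta/\log k}$, where $\theta=\log(1/\epsilon)\pm O(\log\log(1/\epsilon))$. For every fixed distortion greater than 1 it is $n^{1-\Theta(1/\log k)}$. Finally, at fixed distortion greater than 1, dimension $O(\log n)$ can be guaranteed for $n^{1-c}$ of the points for any fixed $c>0$, but not for $n^{1-o(1)}$ of them.

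**Keywords**— dimension reduction, metric embedding, metric Ramsey theory

## 1. INTRODUCTION

A map $F$ from a set $Y\subset\ell_1$ into $\ell_1^k$ has *distortion* $D$ if, after scaling,
$$\|x-y\|_1/D\le\|F(x)-F(y)\|_1\le\|x-y\|_1\qquad\text{for all }x,y\in Y.$$
We study the following question. Given $n$ points of $\ell_1$, how many of them can be embedded with distortion $D$ in $k$ dimensions? Let $R(n,k,D)$ be the largest number that can be guaranteed for every $n$-point set. Throughout, $\log$ is to base 2 and $H$ is the binary entropy function.

In $\ell_2$ no points need be discarded, since $O(\epsilon^{-2}\log n)$ dimensions suffice for distortion $1+\epsilon$ [8]. In $\ell_1$, Brinkman and Charikar [5] proved that embedding the whole set can require $n^{\Omega(1/D^2)}$ dimensions; see also Lee and Naor [10]. For distortion $1+\epsilon$, Andoni, Charikar, Neiman and Nguyen [1] raised the bound to $n^{1-O(1/\log(1/\epsilon))}$, close to the $O(n/\epsilon^2)$ upper bound of Newman and Rabinovich [15]. Regev [16] reproved both lower bounds by an entropy argument.

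The search for large, well embeddable subsets goes back to Bourgain, Figiel and Milman [4]. Every metric space has $n^{1-O(1/D)}$ points that embed into an ultrametric with distortion $D>2$ [2], [12], [14], and ultrametrics embed in logarithmic dimension with constant distortion [3]. This route gives nothing of polynomial size below distortion 2, and it gains nothing from a larger $k$. In the other direction, the lower bounds above concern the entire point set. We know of no earlier work that determines the dependence of $R(n,k,D)$ on $k$.

Our main result is that the near linear lower bound survives the deletion of almost all the points.

**Theorem 1.** *There is an absolute constant $C$ such that for every $0<\epsilon\le1/20$ and every $n$, some $n$-point set $X\subset\ell_1$ has the following property. Let $20\le K\le1/\epsilon$, and let $r\ge1$ be an integer with $\log n\ge Cr/\epsilon^5$. Then embedding any $4(K\epsilon)^r n$ or more points of $X$ into $\ell_1$ with distortion $1+\epsilon$ requires dimension at least*
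$$n^{(1-H(10/K)-\epsilon)/r}=n^{(1-O(\log K/K))/r}.$$

For $r=1$ the bound is near linear on every subset whose density is a large multiple of $\epsilon$. On the whole set it is $n^{1-O(\epsilon\log(1/\epsilon))}$. The next theorem shows that the power of $\epsilon$ in the density cannot be increased.

**Theorem 2.** *Let $0<\epsilon\le1$ and $s\ge2$. Every $n$-point subset of $\ell_1$ contains at least $n^{1-\log(65/\epsilon)/\log s}$ points that embed into $\ell_1$ with distortion $1+\epsilon$ and dimension $O(s\epsilon^{-2}\log n)$.*

With $s=n^{1/r}$, this subset has density $(\epsilon/65)^r$. Together, the two theorems determine the leading constant in the exponent as $\epsilon\to0$.

**Corollary.** *Fix a sufficiently small $\epsilon>0$ and put $L=\log(1/\epsilon)$. Suppose $k=(\log n)^{\omega(1)}$ and $k=n^{o(1)}$. Then for large $n$,*
$$R(n,k,1+\epsilon)=n^{1-\theta/\log k}\qquad\text{with}\qquad L-2\log L-1\le\theta\le L+7 .$$

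The dependence on $k$ is the same at every fixed distortion.

**Theorem 3.** *There are absolute constants $c,C>0$ such that for all $D\ge2$ and $k\ge2$,*
$$R(n,k,D)\le16\,n^{1-c/(D^2\log k)}.$$
*If $k\ge(CD\log n)^2$, then $R(n,k,D)\ge n^{1-C/(D\log k)}$.*

For a large constant $s$, Theorem 2 gives logarithmic dimension, as in the Johnson–Lindenstrauss lemma, for $n^{0.99}$ of the points. Some polynomial loss is necessary.

**Theorem 4.** *For all $D,K\ge1$ there is $\theta>0$ such that $R(n,k,D)<n^{1-\theta}$ for all large $n$ and all $k\le K\log n$.*

Three quantitative gaps remain. Theorem 1 matches Theorem 2 only at integer $r$. Theorem 3 leaves a gap between $D$ and $D^2$. We also do not determine the best $\theta$ in Theorem 4.

### 1.1. Techniques

Our example for Theorem 1 is the diamond graph with a biased measure: in each diamond, one side receives only a small fraction $p$ of the points. The number of points is then barely more than the length of the graph, which makes a near linear bound possible. Yet a typical point lies on the light side at many levels, so a dense subset cannot avoid the light sides.

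We use the notion of stretch from [7], [5], [1], and Regev's method [16] of decoding the position of an edge from a random coordinate of its image. The new issue is that the embedding is defined only on a sparse subset. We decode only the surviving positions along a single geodesic. Restricting to a $\rho$ fraction of the positions multiplies the decoding error by at most $1/\rho$, which explains the threshold $\rho\approx\epsilon$.

Theorem 2 is a short application of the random fragmentation of Naor and Tao [14], which builds on [6], [12].

Theorem 4 cannot be proved through stretch, because in its example the relevant scales span only a constant ratio. We use a random walk that forks at many scales, as in the theory of Markov convexity [11], [13], and a convex potential that ignores the largest coordinates.

### 1.2. Organization

Section 2 reviews stretch and relates it to information. Section 3 proves Theorem 1 and the first part of Theorem 3. Section 4 proves Theorem 2, the second part of Theorem 3, and the Corollary. Section 5 proves Theorem 4.

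## 2. PRELIMINARIES

**Definition 1.** An embedding of a finite set $Y\subset\ell_1$ with *stretch* $s$ and distortion $D$ is a finitely supported random function $f:Y\to\mathbb R$ such that, for all $x,y\in Y$:

1. $|f(x)-f(y)|\le s\|x-y\|_1$ always;
2. $\|x-y\|_1/D\le\mathbb E|f(x)-f(y)|\le\|x-y\|_1$.

The following connection with dimension is due to Charikar and Sahai [7].

**Claim 1.** *(a) An embedding into $\ell_1^k$ with distortion $D$ yields one with stretch $k$ and distortion $D$.*

*(b) For $0<\eta\le1$, an embedding of at most $n$ points with stretch $s$ and distortion $D$ yields one into $\ell_1$ with distortion $(1+\eta)D$ and dimension $O(sD\eta^{-2}\log n)$.*

*Proof:* For (a), take $k$ times a uniformly random coordinate. For (b), use independent samples of $f$ as coordinates and apply the Chernoff bound to each pair. ∎

We regard an embedding with stretch $s$ as a map $F:Y\to L_1(\Omega,\lambda)$, where $(\Omega,\lambda)$ is a finite probability space. It is 1-Lipschitz for $\|\cdot\|_1$ and $s$-Lipschitz for $\|\cdot\|_\infty$. Write $\langle\sigma,v\rangle=\sum_\omega\lambda(\omega)\sigma(\omega)v(\omega)$.

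Let $\|v\|_1\le1$. The *message* of $v$ is the random variable $M$ that equals $(\omega,\operatorname{sign}v(\omega))$ with probability $\lambda(\omega)|v(\omega)|$, and equals $\bot$ with the remaining probability. For $\sigma:\Omega\to\{\pm1\}$, put $\hat\sigma(\omega,\pm)=\pm\sigma(\omega)$ and $\hat\sigma(\bot)=0$. Then
$$\mathbb E\,\hat\sigma(M)=\langle\sigma,v\rangle. \tag{1}$$
We write $\mathbf H$, $\mathbf I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

**Lemma 2.** *Let $A$ be a random index, and suppose $\|v_a\|_1\le1$ and $\|v_a\|_\infty\le s$ for every $a$. If $M$ is the message of $v_A$, then $\mathbf I(A;M)\le\log(2s+1)$.*

*Proof:* Let $Q$ give mass $s\lambda(\omega)/(2s+1)$ to each $(\omega,\pm)$ and mass $1/(2s+1)$ to $\bot$. The conditional law $P_a$ of $M$ is at most $(2s+1)Q$ pointwise. Hence $\mathbf I(A;M)\le\mathbb E\,\mathrm{KL}(P_A\|Q)\le\log(2s+1)$. ∎

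## 3. THE LOWER BOUND

### 3.1. Proof Overview

We divide the levels of the diamond graph into $r$ equal blocks. A subset of density $\rho^r$ has relative density at least $\rho$ across one block, below some edge. We call this part of the graph a window.

Inside the window, a large hole at any level removes a definite fraction of the measure. So at most levels, the subset comes close to all four corners of a typical diamond that it meets. Each such diamond reveals almost one bit of the position of an edge if the distortion is $1+\epsilon$, and $\Omega(1/D^2)$ bits if it is $D$. Lemma 2 converts this information into a bound on stretch.

### 3.2. The Biased Diamond

Fix $0<p\le1/2$ and let $T=\lfloor\log n/(1+2H(p))\rfloor$. We use the standard realization of the diamond graph in $\ell_1^{2^T}$.

An *edge* is a pair $e=(S,I)$ of disjoint sets of coordinates, with $I$ a dyadic interval. Its *tail* is the indicator vector $1_S$, its *head* is $1_{S\cup I}$, and its length is $|e|=|I|$. Its *box* $\{x:1_S\le x\le1_{S\cup I}\}$ has diameter $|e|$.

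The edge of level 0 is $(\emptyset,[2^T])$. Let $(S,I)$ have level less than $T$, and let $I_0,I_1$ be the halves of $I$. Its four children are indexed by $(u,a)\in\{0,1\}^2$:
$$(S,I_u)\quad\text{for }a=0,\qquad\qquad(S\cup I_u,I_{1-u})\quad\text{for }a=1.$$
Their boxes lie in the box of the parent. The two *midpoints* $m_u=1_{S\cup I_u}$ of $e$ are at distance $|e|$ from each other, and at distance $|e|/2$ from the tail and the head.

An edge of level $j$ thus has a label $(u,a)\in\{0,1\}^j\times\{0,1\}^j$. Different labels give different edges. For fixed $u$, the $2^j$ edges, ordered by the binary number $a$, form a coordinatewise increasing path. We call this path the *strand* $u$.

Let $\mu$ be the measure on labels under which all bits are independent, each $a_i$ is uniform, and each $u_i$ equals 1 with probability $p$.

**Definition 2.** $X_{n,p}$ consists of $n$ distinct points in the interiors of the level $T$ edges, with at most $4n\mu(e)$ points on the edge $e$.

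Such a set exists. The nonnegative random variable $\log(1/\mu(e))-T$ has mean $H(p)T$. By Markov's inequality, the edges with $n\mu(e)\ge1$ have total measure at least $1/2$. Each of them can hold $\lfloor4n\mu(e)\rfloor\ge3n\mu(e)$ points.

Fix $Y\subseteq X_{n,p}$. An edge is *occupied* if it, or one of its descendants, is a level $T$ edge carrying a point of $Y$. That point then lies in its box.

A *window* of depth $t$ consists of an edge, called its root, and the next $t$ levels of descendants. The edges of its last level are its *leaves*. Its *density* is the $\mu$-measure of its occupied leaves, conditioned on the root.

**Claim 3.** *If $|Y|\ge4\rho^rn$ and $rt\le T$, then some window of depth $t$ has density at least $\rho$.*

*Proof:* Let $\nu_i$ be the measure of the occupied edges of level $it$. Then $\nu_0=1$ and $\nu_r\ge|Y|/(4n)\ge\rho^r$. So $\nu_{i+1}\ge\rho\nu_i$ for some $i<r$. Now average over the occupied edges of level $it$. ∎

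Inside a window, we take labels and depths relative to its root. We also rescale the points and the embedding so that leaves have length 1. The next claim limits the number of levels with holes.

**Claim 4.** *Let $O_0\supseteq\dots\supseteq O_t$ be events. For $0\le j\le t-\ell$, let $E_j\subseteq O_j$ satisfy $\Pr[E_j\setminus O_{j+\ell}]\ge q\Pr[E_j]$. Then $\sum_j\Pr[E_j]\le\ell/q$.*

*Proof:* Sum the inequalities $q\Pr[E_j]\le\Pr[O_j]-\Pr[O_{j+\ell}]$. ∎

Given $\ell\ge1$, call an edge $e$ of depth at most $t-\ell$ *branching* if it is occupied and both its midpoints are within $2^{-\ell}|e|$ of $Y$.

Suppose such an edge is occupied but not branching. Then for one of its midpoints, all descendants $\ell$ levels down whose tail is that midpoint are unoccupied. These descendants have conditional measure at least $p2^{-\ell}$. Let $e_j$ be the depth $j$ ancestor of a $\mu$-random leaf. Claim 4 gives
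$$\sum_{j=0}^{t-\ell}\Pr[e_j\text{ is occupied but not branching}]\le\ell2^\ell/p. \tag{2}$$

### 3.3. Small Distortion

**Lemma 5.** *Let $0<20\epsilon\le\rho\le1$ and $\ell=\lceil\log(6/\epsilon)\rceil$. Suppose $Y$ has a window of density at least $\rho$ and depth $t\ge3\ell2^\ell/(p\epsilon)$. If $Y$ embeds with stretch $s$ and distortion $1+\epsilon$, then*
$$\log(2s+1)\ge\bigl(1-H(10\epsilon/\rho)\bigr)t-\log(2/\rho).$$

We first deduce Theorem 1. Take $X=X_{n,p}$ with $p=(\epsilon/8)^2$, so that $H(p)\le2\sqrt p=\epsilon/4$. Put $\rho=K\epsilon$ and $x=(\log n)/r$. Claim 3 gives a window of density at least $\rho$ and depth
$$t=\lfloor T/r\rfloor\ge(1-\epsilon/2)x-2.$$
Since $3\ell2^\ell/(p\epsilon)=O(\epsilon^{-5})$ and $x\ge C\epsilon^{-5}$, Lemma 5 applies when $C$ is large. By Claim 1(a), the dimension $k$ satisfies
$$\log k\ge\bigl(1-H(10/K)-\epsilon/2\bigr)x-\log(1/\epsilon)-4\ge\bigl(1-H(10/K)-\epsilon\bigr)x .$$
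This is Theorem 1.

*Proof of Lemma 5:*

*Choosing a strand.* Call an edge of the window *$u$-occupied* if an occupied leaf of strand $u$ lies under it or equals it. Call it *$u$-good* if it is branching and all $2^\ell$ of its descendants $\ell$ levels down along strand $u$ are $u$-occupied.

Let $b(u,a)$ be the number of ancestors of the leaf $(u,a)$, at depths $0,\dots,t-1$, that are not $u$-good. Set $b(u,a)=0$ if the leaf is unoccupied. Then
$$\mathbb E\,b\le\ell+\ell2^\ell/p+\ell2^\ell\le\epsilon t .$$
The first term counts the depths greater than $t-\ell$, and the second is (2). The third is Claim 4 for fixed $u$, with $O_j$ the event that $e_j$ is $u$-occupied and $q=2^{-\ell}$.

Let $\rho_u$ be the fraction of the leaves of strand $u$ that are occupied, and let $b_u=\mathbb E_a\,b(u,a)$. The mean of $\rho_u-\rho b_u/(2\epsilon t)$ is at least $\rho/2$. Fix a strand $u$ attaining at least this mean. It satisfies
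$$\rho_u\ge\rho/2,\qquad b_u/\rho_u\le2\epsilon t/\rho. \tag{3}$$

*A curve.* Let $N=2^t$, and identify the leaves of the strand with $a\in\{0,\dots,N-1\}$. The *height* of a point in the box of the root is its distance from the tail of the root.

For each occupied leaf $a$ of the strand, choose a point of $Y$ under it. Its height lies in $(a,a+1)$. The chosen points increase coordinatewise, so their distances equal their differences in height.

Define $g:[0,N]\to L_1(\Omega,\lambda)$ as follows. At the height of a chosen point $y$ it equals $F(y)$. It is linear between consecutive such heights, and constant before the first and after the last. Then $g$ is 1-Lipschitz for $\|\cdot\|_1$ and $s$-Lipschitz for $\|\cdot\|_\infty$.

Put $v_a=g(a+1)-g(a)$. Let $A$ be a uniformly random *occupied* leaf of the strand, and let $M$ be the message of $v_A$.

*One diamond.* Let $e$ be a $u$-good edge of depth $j$ and length $w$, and put $\kappa=2^{-\ell}w\le\epsilon w/6$. Let $x_0,x_1,x_2$ be its tail, its midpoint on the strand, and its head. Denote their heights by $\tau_0,\tau_1,\tau_2$.

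Each $x_i$ is within $\kappa$ of a chosen point $y_i$, and hence $\|g(\tau_i)-F(y_i)\|_1\le\kappa$. The other midpoint of $e$ is within $\kappa$ of some $z\in Y$. Therefore
$$\|g(\tau_1)-F(z)\|_1\ge(1-\epsilon)w-3\kappa,\qquad\|g(\tau_i)-F(z)\|_1\le w/2+3\kappa\quad(i=0,2).$$
By the triangle inequality,
$$\|2g(\tau_1)-g(\tau_0)-g(\tau_2)\|_1\ge(1-2\epsilon)w-12\kappa\ge(1-4\epsilon)w .$$
The vector on the left is $\sum_a(-1)^{a_{j+1}}v_a$. Here the sum runs over the $w$ leaves of the strand under $e$, and $a_{j+1}$ is the $(j+1)$-st most significant bit of $a$. Let $\sigma_e:\Omega\to\{\pm1\}$ be the sign of this vector. Then
$$\sum_{a\text{ under }e}\Bigl(1-(-1)^{a_{j+1}}\langle\sigma_e,v_a\rangle\Bigr)\le4\epsilon w. \tag{4}$$
Every term is nonnegative, so (4) remains true when we sum only over occupied leaves.

*Decoding.* The bits $A_1,\dots,A_j$ determine the ancestor $e$ of $A$ at depth $j$. If $e$ is $u$-good, guess $A_{j+1}=0$ when $\hat\sigma_e(M)=1$, and guess 1 otherwise. If $e$ is not $u$-good, guess 0. Let $\pi_j$ be the probability of error.

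When $e$ is $u$-good, the quantity $1-(-1)^{A_{j+1}}\hat\sigma_e(M)$ is nonnegative, and it is at least 1 whenever the guess is wrong. The strand has $N/w$ edges of depth $j$ and $\rho_uN$ occupied leaves. So by (1), (3) and (4),
$$\Pr[e\text{ is $u$-good and the guess is wrong}]\le\frac{(N/w)\cdot4\epsilon w}{\rho_uN}\le\frac{8\epsilon}{\rho}.$$
The expected number of ancestors of $A$ that are not $u$-good is $b_u/\rho_u$. Using (3) again,
$$\frac1t\sum_{j=0}^{t-1}\pi_j\le\frac{10\epsilon}\rho\le\frac12 .$$
The chain rule, Fano's inequality and the concavity of $H$ now give
$$\mathbf H(A\mid M)\le\sum_jH(\pi_j)\le tH(10\epsilon/\rho).$$
Since $\mathbf H(A)=\log(\rho_uN)\ge t-\log(2/\rho)$, Lemma 2 completes the proof. ∎

### 3.4. Large Distortion

For large distortion we take $p=1/2$ and use all the strands.

**Lemma 6.** *Let $p=1/2$, and suppose $Y$ has a window of depth $t\ge2$ and density at least $1/2$. If $Y$ embeds with stretch $s$ and distortion $D$, then $\log(2s+1)\ge(t-34)/(1600D^2)$.*

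This gives the first part of Theorem 3. Let $t=\lceil4900D^2\log k\rceil$. Since $\log(2k+1)\le3\log k$, the conclusion of the lemma fails for $s=k$. Put $r=\lfloor T/t\rfloor\ge(\log n)/(3t)-2$. By Claims 1(a) and 3, a subset of $X_{n,1/2}$ that embeds into $\ell_1^k$ with distortion $D$ has fewer than
$$4\cdot2^{-r}n\le16\,n^{1-1/(3t)}$$
points. (For $r=0$ this is trivial.)

*Proof of Lemma 6:* For each point $x$, fix a nearest point $y(x)\in Y$. We assign a vector to every edge $e$ of the window. If $e$ is the root or has an occupied parent, let
$$V_e=F(y(\text{head of }e))-F(y(\text{tail of }e)).$$
Otherwise let $V_e$ be half the vector of its parent. For every non-leaf edge $e$ and every $u\in\{0,1\}$, the vectors of the children $(u,0)$ and $(u,1)$ then sum to $V_e$.

If $e$ is the root or has an occupied parent, both its endpoints are within $2|e|$ of $Y$. Their nearest points are then at most $5|e|$ apart. It follows that for every edge, $v_e=V_e/(5|e|)$ satisfies $\|v_e\|_1\le1$ and $\|v_e\|_\infty\le s$. Moreover, $v_e$ is the average of $v$ over the leaves under $e$.

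Let $A$ be a uniformly random leaf, and let $M$ be the message of $v_A$. Let $P_e$ be the law of $M$ given that $A$ lies under $e$.

Take $\ell=2$ and let $e$ be branching. Then $\|y(m_0)-y(m_1)\|_1\ge|e|/2$. So the two children $e',e''$ that share the tail of $e$ satisfy
$$\|v_{e'}-v_{e''}\|_1=\frac{\|F(y(m_0))-F(y(m_1))\|_1}{5|e|/2}\ge\frac1{5D}.$$
By (1), $\|P_{e'}-P_{e''}\|_1\ge1/(5D)$. Hence one of these two laws is at distance at least $1/(10D)$ from $P_e$. Given that $A$ lies under $e$, Pinsker's inequality shows that $M$ carries at least
$$\frac14\cdot\frac12\cdot\frac1{100D^2}=\frac1{800D^2}$$
bits of information about the next child.

Every ancestor $e_j$ is occupied with probability at least $1/2$. By (2), the expected number of branching ancestors is at least $(t-1)/2-16\ge(t-34)/2$. The chain rule and Lemma 2 finish the proof. ∎

## 4. EMBEDDING A LARGE SUBSET

We delete points so that the remaining set falls into separated clusters at a sparse sequence of scales. The ranges between these scales can then be embedded independently.

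**Lemma 7.** *Let $X\subset\ell_1$ have $n$ points, and let $\beta>0$, $\Phi\ge2$ and $0<\eta<1$. There are a set $Y\subseteq X$ with $|Y|\ge n^{1-\log(1+\beta)/\log\Phi}$ and a finitely supported random $f:Y\to\mathbb R$ such that, for all $x,y\in Y$ at distance $d$,*
$$|f(x)-f(y)|\le\frac{8\Phi}{\eta\beta}\,d,\qquad(1-\eta)\Bigl(1-\frac2\beta\Bigr)d\le\mathbb E|f(x)-f(y)|\le\Bigl(1+\frac{10}\beta\Bigr)d .$$
*If $\Phi\ge4/\beta$, then also $\mathbb E|f(x)-f(y)|\ge(1-\eta)d/4$.*

For Theorem 2, take $\Phi=s$, $\eta=\epsilon/8$ and $\beta=64/\epsilon$. After dividing $f$ by $1+10/\beta$, the stretch is at most $s$ and the distortion is at most
$$\frac{1+5\epsilon/32}{1-5\epsilon/32}\le1+\frac\epsilon2.$$
Now apply Claim 1(b) with accuracy $\epsilon/3$.

For the second part of Theorem 3, first let $D\ge176$. Take $\Phi=\sqrt k$, $\eta=1/2$ and $\beta=176/D$. After dividing $f$ by $11/\beta$, the stretch is at most $2\sqrt k$ and the distortion is at most $D/2$. Claim 1(b) gives distortion $D$ in dimension $O(\sqrt k\,D\log n)\le k$. The loss in the exponent is $\log(1+\beta)/\log\Phi=O(1/(D\log k))$. For $2\le D<176$, use Theorem 2 with $\epsilon=1$ and $s=\sqrt k$.

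For the Corollary, Theorem 2 with $s=\Theta(\epsilon^2k/\log n)=k^{1-o(1)}$ gives $\theta\le L+\log65+o(1)$. In the other direction, apply Theorem 1 with $K=L^2$. For small $\epsilon$ we have $H(10/K)+\epsilon\le1/L$. Let $r$ be the largest integer less than $(1-1/L)\log n/\log k$. Both $r$ and $(\log n)/r$ tend to infinity, so $R(n,k,1+\epsilon)<4(L^2\epsilon)^rn$ for large $n$. Hence
$$\theta\ge(1-1/L)(L-2\log L)-o(1)\ge L-2\log L-1.$$

*Proof of Lemma 7:*

*The subset.* This step follows Naor and Tao [14]. Scale $X$ to have diameter 1. Let $U$ be uniform in $[0,1]$, and put $\Delta_j=\Phi^{U-j}$ for $0\le j\le J$, where $J$ is large.

For each $j$, order $X$ uniformly at random, independently. Let $c_j(x)$ be the first point of the closed ball $B(x,(1+\beta)\Delta_j)\subseteq X$ in this order. Then $c_0$ is constant, and $c_{J-1}$ and $c_J$ are the identity. Let $Y$ be the set of $x$ with $\|x-c_j(x)\|_1\le\Delta_j$ for all $j$.

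For $x,y\in Y$,
$$\|x-y\|_1\le\beta\Delta_j\quad\Longrightarrow\quad c_j(x)=c_j(y), \tag{5}$$
because both centers then lie in both balls.

Fix $x$, and put $\psi(\tau)=\log|B(x,\Phi^\tau)|$ and $\alpha=\log(1+\beta)/\log\Phi$. Given $U$, the point $x$ survives with probability $\prod_j|B(x,\Delta_j)|/|B(x,(1+\beta)\Delta_j)|$. By Jensen's inequality,
$$\log\Pr[x\in Y]\ge-\int_{\mathbb R}\bigl(\psi(\tau+\alpha)-\psi(\tau)\bigr)\,d\tau=-\alpha\log n .$$
Fix an outcome with $|Y|\ge n^{1-\alpha}$.

*One range of scales.* We use the standard random parity map (compare [9]). We may assume that there are finitely many coordinates.

Put an independent Poisson process of rate $1/\Lambda$ on each coordinate axis. For a vector $w$, count the marks lying between 0 and the corresponding coordinate of $w$, over all axes. Let $\phi(w)=\pm\Lambda/2$ according to the parity of this count, multiplied by one global random sign. If $\|w-w'\|_1=a$, then $\phi(w)-\phi(w')$ has mean zero and absolute value at most $\Lambda$, and
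$$\mathbb E|\phi(w)-\phi(w')|=\tfrac\Lambda2\bigl(1-e^{-2a/\Lambda}\bigr)\in\bigl[(1-a/\Lambda)a,\ a\bigr].$$

*The embedding.* Let $w_i(x)=c_{i+1}(x)-c_i(x)$, so that $\|w_i(x)\|_1\le2\Delta_i$ on $Y$. Take independent maps $\phi_i$ with $\Lambda=4\Delta_i/\eta$, and define
$$f(x)=\sum_{i<J}\phi_i(w_i(x)).$$

Fix $x\ne y$ in $Y$ at distance $d$, and put $a_i=\|w_i(x)-w_i(y)\|_1\le4\Delta_i$. The terms of $f(x)-f(y)$ are independent with mean zero, so
$$(1-\eta)\max_ia_i\le\mathbb E|f(x)-f(y)|\le\sum_ia_i .$$
Let $j$ be the first index with $c_{j+1}(x)\ne c_{j+1}(y)$. By (5), $\Delta_{j+1}<d/\beta$. Also,
$$a_i=0\ \ (i<j),\qquad|a_j-d|\le2\Delta_{j+1},\qquad\sum_{i>j}a_i\le8\Delta_{j+1}.$$
These facts give the two-sided estimate in the lemma. The stretch bound follows from
$$|f(x)-f(y)|\le\sum_{i\ge j}4\Delta_i/\eta\le8\Phi\Delta_{j+1}/\eta.$$
Finally, if $\Phi\ge4/\beta$, then $a_j+a_{j+1}\ge d-2\Delta_{j+2}\ge d/2$, and so $\max_ia_i\ge d/4$. ∎

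## 5. LOGARITHMIC DIMENSION

We now prove Theorem 4. Assume that $K$ is an integer, and put $\gamma=1/(1000D)$. Fix an integer $t$ so large that
$$t\ge512\ln(14Kt^2/\gamma)\qquad\text{and}\qquad(t-10)\gamma^2/24>\ln(1+2Kt^2). \tag{6}$$
Let $N=2^t$, $\theta=1/(4tN^2)$ and $h=\lceil(\log n)/(2t)\rceil$.

Let $V$ be the set of centers of the $4^t$ level $t$ edges of the diamond with $T=t$. Its diameter is at most $N$. Let $X$ consist of any $n$ points of the $\ell_1$-product $V^h$.

Suppose that $Y\subseteq X$ has at least $n^{1-\theta}$ points, and that $F:Y\to\ell_1^k$ has distortion $D$ with $k\le K\log n$. Adding zero coordinates, we may take $k=2Kth$. Put $m=\lceil h/t\rceil$, so that $k/m\le2Kt^2$. Let $\Sigma$ be the set of vectors in the unit ball of $\ell_1^k$ with at most $2m$ nonzero coordinates.

**Lemma 8.** *For large $n$ there are $g(0),\dots,g(N)\in\ell_1^k$, with $\|g(\tau+1)-g(\tau)\|_1\le1$, that have the following property. For every dyadic interval $I=[\tau,\tau+w]\subseteq[0,N]$ with $2^9\le w\le N/4$, the vector*
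$$z_I=\bigl(2g(\tau+w/2)-g(\tau)-g(\tau+w)\bigr)/w$$
*is at distance more than $\gamma/2$ from $\Sigma$.*

We first show that this is impossible, which proves the theorem. Let $\varphi$ be the even convex function with $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(x)=\frac1{|x|+1/k}\quad(|x|\le1/m),\qquad\varphi''(x)=0\quad(|x|>1/m).$$
Put $\Psi(v)=\sum_i\varphi(v_i)$. On the unit ball, $0\le\Psi\le\ln(1+k/m)$.

Take $v,v'$ in the unit ball and let $z=(v-v')/2$. The set $Q$ of coordinates with $|v_i|,|v_i'|\le1/m$ omits at most $2m$ coordinates. By convexity and the Cauchy–Schwarz inequality,
$$\frac{\Psi(v)+\Psi(v')}2-\Psi\Bigl(\frac{v+v'}2\Bigr)\ge\sum_{i\in Q}\frac{z_i^2}{2(|v_i|+|v_i'|+1/k)}\ge\frac{\operatorname{dist}(z,\Sigma)^2}6 .$$

Apply this to the slopes of $g$ on the two halves of $I$, for which $z=z_I$. Consider the average of $\Psi$ over the slopes on all dyadic intervals of length $w$. For each of the $t-10$ lengths $w$ in the lemma, this average rises by at least $\gamma^2/24$ when $w$ is halved. That contradicts (6).

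*Proof of Lemma 8:*

*A random walk.* Assign an independent fair bit to each dyadic subinterval of $\{0,\dots,N-1\}$ of size at least 2. For an index $a$, let $u$ list the bits of the intervals containing $a$, from largest to smallest. Let $P(a)\in V$ be the center of the edge $(u,a)$. Consecutive points $P(a)$ are at distance 1.

Traverse the indices cyclically in the order $0,1,\dots,N-1,N-1,\dots,1,0$, starting at a uniformly random one of the $2N$ phases. This gives a walk in $V$ whose position at each time is uniform. Let $x_0,\dots,x_N\in V^h$ be formed from $h$ independent copies of this walk.

For large $n$, the density of $Y$ in $V^h$ is at least $4^{-t-\theta th}\ge e^{-h/(2N^2)}$. By the bounded differences inequality, the Hamming distance from a uniform point of $V^h$ to $Y$ has mean at most $h/(2N)$. By the same inequality, it exceeds $h/N$ with probability at most $e^{-h/(2N^2)}$.

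So with probability $1-o(1)$, every $x_\tau$ is within $\ell_1$ distance $h$ of $Y$. Fix a nearest point map $y(\cdot)$ onto $Y$, and set
$$g(\tau)=F(y(x_\tau))/(3h).$$
On this event the steps of $g$ have norm at most 1.

*One interval.* Fix $I=[\tau,\tau+w]$. In each copy, let $J$ be the dyadic interval of $w/2$ indices that contains the index at time $\tau+w/2$. Call the copy *free* if this index lies in the middle half of $J$ and the walk does not turn around during $I$.

Freeness depends only on the phase, and has probability at least $1/2-w/N\ge1/4$. So with probability $1-o(1)$, the number $h'$ of free copies is at least $h/8$.

Condition on such phases, and on all bits except the bit of $J$ in each free copy. In a free copy, the indices at times $\tau$ and $\tau+w$ lie outside $J$. Hence $x_\tau$ and $x_{\tau+w}$ are now fixed. Changing one of the remaining $h'$ bits moves that copy's component of $x_{\tau+w/2}$ to the other side of a diamond of length $w/2$. Since the index is in the middle half, the component moves by at least $w/4$.

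Fix $q\in\ell_1^k$. Consider the outcomes in which $\|z_I-q\|_1\le\gamma$ and $x_{\tau+w/2}$ is within $h$ of $Y$. For two such outcomes, the values of $g(\tau+w/2)$ differ by at most $\gamma w$. So the values of $x_{\tau+w/2}$ differ by at most
$$3hD\gamma w+2h\le hw/128 .$$
The two outcomes therefore differ in at most $h/32\le h'/4$ bits. By Hoeffding's inequality, all these outcomes together have probability at most $e^{-h'/8}\le e^{-h/64}$.

Finally, for $h\ge t$, the first inequality in (6) shows that $\Sigma$ has a $(\gamma/2)$-net of size at most
$$\binom k{2m}(5/\gamma)^{2m}\le(14Kt^2/\gamma)^{4h/t}\le e^{h/128}.$$
A union bound over the net gives $\operatorname{dist}(z_I,\Sigma)>\gamma/2$ with probability $1-o(1)$. The number of intervals $I$ does not depend on $n$, so for large $n$ some outcome satisfies all the requirements. ∎
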